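\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ucal}{\mathcal{U}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\title[Generic Optimizers of Unique Information]{Generic Optimizers of Unique Information: Planarity for Ternary Targets and Universality from Four States On}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Information decomposition, unique information, Steinitz's theorem, universality}
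\subjclass[2020]{94A17; 52B11; 68Q17}

\begin{document}

\begin{abstract}
The unique information $UI(T:X\setminus Y)$ of Bertschinger et al.\ is the value of a convex program whose solutions are the distributions without synergy. We show that uniqueness and support of these solutions change character between $|\Tcal|=3$ and $|\Tcal|=4$.
Let the joint distribution be drawn uniformly from the probability simplex. If $T$ is binary or ternary, then almost surely any two optimizers differ by a sum of rank-one moves, each involving at most $|\Tcal|+3$ states of $X$ and $Y$. In these two cases, a bipartite graph is the maximal support of the optimizers with positive probability if and only if it is connected and its complex of maximal rectangles embeds in $\Rb^{|\Tcal|-1}$. This can be tested in polynomial time.
For every fixed $|\Tcal|\ge4$ and suitable alphabets of $X$ and $Y$, every polytope is affinely isomorphic to a set of optimizers, and every combinatorial type of simple polytope occurs with positive probability. Moves of bounded size no longer suffice, and deciding whether a support occurs with positive probability is hard for the existential theory of the reals.
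\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An information decomposition \cite{WB} splits the information that two sources $X,Y$ carry about a target $T$ into shared, unique and synergistic parts. The decomposition of Bertschinger et al.\ \cite{BROJA} rests on a convex program. Let $P$ be a distribution on a finite set $\Tcal\times\Xcal\times\Ycal$, and let $\Delta_P$ consist of the distributions that agree with $P$ on the pairs $(T,X)$ and $(T,Y)$. The unique information is
\begin{equation}\label{eq:UI}
UI(T:X\setminus Y)=\min_{Q\in\Delta_P}I_Q(T:X|Y)=H(T|Y)-\max_{Q\in\Delta_P}H_Q(T|X,Y).
\end{equation}
We write $\Ocal_P$ for the set of optimizers. Its elements are the ways of coupling the two sources without synergy.

The value of \eqref{eq:UI} can be approximated by convex optimization \cite{MTV17,MTV18,BRM}. For binary $T$ it can be read off from the join in the Blackwell order \cite{BR,Kol}, and the Gaussian analogue has a closed form \cite{SGP}. Much less is known about the set $\Ocal_P$. Rauh, Sch\"unemann and Jost \cite{RSJ} asked when it is a single point and where in $\Delta_P$ it lies. They settled the case of three binary variables, gave sufficient conditions for non-uniqueness, and showed that for binary $T$ an optimizer of full support satisfies a conditional independence statement. We take up their questions for source alphabets of arbitrary size:
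\begin{enumerate}
\item What are all the ways in which the optimizer can fail to be unique?
\item Which supports do the optimizers have?
\end{enumerate}

Throughout, $d=|\Tcal|\ge2$. The expressions \emph{almost every} and \emph{with positive probability} refer to the uniform measure on the simplex of all~$P$. We always assume that all $P(t,x)$ and $P(t,y)$ are positive. Let
\[
G_P=\{(x,y): Q(x,y)>0\text{ for some }Q\in\Ocal_P\}.
\]
The largest support of an optimizer is $\Tcal\times G_P$ \cite[Lemma~3.3]{RSJ}. We view a set $G\subseteq\Xcal\times\Ycal$ as a bipartite graph on the \emph{rows} $\Xcal$ and the \emph{columns} $\Ycal$, and we call it \emph{$d$-typical} if $G_P=G$ with positive probability. A \emph{rectangle} of $G$ is a non-empty product set $S\times S'\subseteq G$. Order the maximal rectangles by inclusion of their row sets, and let $K(G)$ be the simplicial complex of chains in this order.

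\subsection*{Summary of results and outline}

Section~\ref{sec:dual} describes $\Ocal_P$ by a configuration of points and supporting hyperplanes in~$\Rb^d$. The support is governed by the incidences of the configuration, and non-uniqueness by the first order dependencies among these incidences.

Section~\ref{sec:generic} relates configurations to events of positive probability. It also shows that $K(G_P)$ embeds in $\Rb^{d-1}$ for almost every~$P$.

Section~\ref{sec:three} answers both questions for $d\le3$, up to a null set of distributions. All non-uniqueness is generated by the rank-one perturbation of \cite{RSJ}, applied to $k\times l$ rectangles with $k+l\le d+3$ (Theorem~\ref{thm:local}). A graph is $d$-typical if and only if it is connected and $K(G)$ embeds in $\Rb^{d-1}$, which can be decided in polynomial time (Theorem~\ref{thm:steinitz}).

Section~\ref{sec:four} shows that both answers break down for every $d\ge4$ (Theorem~\ref{thm:universal}). Every polytope is affinely isomorphic to some $\Ocal_P$, and every simple combinatorial type occurs with positive probability. Arbitrarily large moves are needed, again with positive probability. Recognizing $d$-typical graphs is hard for the existential theory of the reals~($\exists\Rb$), and hence NP-hard.

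Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusions} concludes.

The threshold is the one that separates Steinitz's theorem on $3$-polytopes from Richter-Gebert's universality theorem for $4$-polytopes \cite{RG,RGZ}. We use the former. The latter is the model for Section~\ref{sec:four}, but it does not describe the dependencies among the incidences. These determine both $\Ocal_P$ and what happens with positive probability, so we give a direct construction. For the feasible sets of three-way transportation problems with all three pair marginals fixed, a universality theorem is due to De~Loera and Onn~\cite{DO}.

\section{The dual configuration}\label{sec:dual}

A \emph{configuration} consists of vectors $a(x),b(y)\in\Rb^{\Tcal}_{>0}$, for $x\in\Xcal$ and $y\in\Ycal$, such that
\[
\langle a(x),b(y)\rangle\le1\qquad\text{for all }x,y.
\]
Its \emph{contact graph} $\Gamma$ is the set of pairs with equality. We write $\partial x$ and $\partial y$ for sets of neighbours in a bipartite graph. For $w\in\Rb^\Gamma$, extended by zero, put
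\[
Q_w(t,x,y)=w(x,y)\,a_t(x)\,b_t(y).
\]
The $(X,Y)$-marginal of $Q_w$ is~$w$. The configuration \emph{belongs to} $P$ if $Q_w\in\Delta_P$ for some $w\ge0$.

The first lemma is the convex duality of Makkeh, Theis and Vicente \cite{MTV17,MTV18} in multiplicative form. For optimizers of full support it is the rank-one condition of \cite[Remark~3.2]{RSJ}. The same factorization appears in the entropy splitting of antiblocking pairs~\cite{CKLMS}.

\begin{lemma}\label{lem:dual}
Some configuration belongs to $P$. For any such configuration, $\Ocal_P=\{Q_w:w\in\Rb^\Gamma_{\ge0}\}\cap\Delta_P$.
\end{lemma}
\begin{proof}
For any configuration, the number $E=-\mathbb E\log a_T(X)-\mathbb E\log b_T(Y)$ is the same for all $Q\in\Delta_P$, and
\[
E-H_Q(T|X,Y)=\sum_{x,y}Q(x,y)\sum_tQ(t|x,y)\log\frac{Q(t|x,y)}{a_t(x)b_t(y)}.
\]
Each inner sum is non-negative, and it vanishes exactly when $Q(t|x,y)=a_t(x)b_t(y)$ for all~$t$. Thus $H_Q(T|X,Y)\le E$, with equality if and only if $Q$ has the form $Q_w$. This proves the second statement.

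For the first, consider $f(q)=-\sum q(t,x,y)\log\big(q(t,x,y)/q(x,y)\big)$ on the non-negative orthant, with natural logarithms. This function is concave and positively homogeneous. The marginal constraints are affine and have the strictly positive solution $P(t)P(x|t)P(y|t)$. Hence Lagrange multipliers exist \cite[Theorem~28.2]{Roc}. Writing them as $\log a_t(x)$ and $\log b_t(y)$, an optimizer $Q$ maximizes
\[
f(q)+\sum_{t,x,y} q(t,x,y)\log\big(a_t(x)b_t(y)\big)
\]
over the orthant. By homogeneity the maximum is zero. At the distribution that is concentrated on one pair $(x,y)$ and proportional to $a_t(x)b_t(y)$, the value is $\log\langle a(x),b(y)\rangle$. So $(a,b)$ is a configuration. The value zero at $Q$ says that $H_Q(T|X,Y)=E$, whence $Q=Q_w$ for some $w\ge0$.
\end{proof}

A \emph{stress} is a vector $\omega\in\Rb^\Gamma$ with
\[
\sum_y\omega(x,y)\,b(y)=0\ \text{ for all }x,\qquad\sum_x\omega(x,y)\,a(x)=0\ \text{ for all }y.
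\]
These equations say that both pair marginals of $Q_\omega$ vanish. Let $\Omega$ be the space of stresses. If $Q_w\in\Delta_P$, then $\omega\mapsto Q_{w+\omega}$ is an affine isomorphism
\begin{equation}\label{eq:OP}
\{\omega\in\Omega:w+\omega\ge0\}\;\cong\;\Ocal_P .
\end{equation}

Constructions are easier in homogeneous coordinates. A \emph{homogeneous configuration} consists of vectors $A_x\in\Rb^{d+1}$ and linear forms $B_y$ with $B_y(A_x)\ge0$. Its contact graph is the set of pairs with $B_y(A_x)=0$. Its stresses are defined by the \emph{row equations} $\sum_y\omega(x,y)B_y=0$ and the \emph{column equations} $\sum_x\omega(x,y)A_x=0$. A configuration gives a homogeneous one by
\begin{equation}\label{eq:hom}
A_x=(1,a(x)),\qquad B_y(z_0,z)=z_0-\langle z,b(y)\rangle .
\end{equation}
The two notions of stress agree: pairing $\sum_y\omega(x,y)b(y)=0$ with $a(x)$ gives $\sum_y\omega(x,y)=0$, and likewise for columns. Multiplying the $A_x$ and $B_y$ by positive numbers only rescales the coordinates of the stresses by positive factors.

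\begin{lemma}\label{lem:positive}
Let $(A,B)$ be a homogeneous configuration. Suppose that there are a vector $o$ and a linear form $\lambda$ with
\[
B_y(o)>0\ \text{ for all }y,\qquad\lambda(A_x)>0\ \text{ for all }x,\qquad\lambda(o)<0 .
\]
Then positive rescaling and a linear change of coordinates bring $(A,B)$ into the form \eqref{eq:hom} with strictly positive $a(x)$ and $b(y)$.
\end{lemma}
\begin{proof}
Fix a column $y_0$ and let $\mu=B_{y_0}/B_{y_0}(o)$. Write $A_x=\mu(A_x)\,o+\xi_x$ with $\xi_x\in\ker\mu$. Since $\mu(A_x)\ge0$, we have $\lambda(\xi_x)>0$. Choose $d$ independent forms on $\ker\mu$ close to $\lambda$, and let $(f_t)$ be the dual basis. Then $\xi_x=\sum_t\xi_{x,t}f_t$ with all $\xi_{x,t}>0$. Put $e_t=f_t-c\,o$, with $c>0$ so large that all $B_y(e_t)$ are negative. Now
\[
A_x=\Big(\mu(A_x)+c\sum_t\xi_{x,t}\Big)\,o+\sum_t\xi_{x,t}\,e_t
\]
has positive coordinates in the basis $o,(e_t)$. Divide $A_x$ by its first coordinate and $B_y$ by $B_y(o)$.
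\end{proof}

\begin{remark}
If there is an optimizer of full support, then all $B_y$ annihilate all~$A_x$. The dimensions of the affine hulls of the $a(x)$ and of the $b(y)$ then add up to at most $d-1$. For $d=2$ one hull is a point, which is the conditional independence statement of \cite[Theorem~4.1]{RSJ}.
\end{remark}

\section{The support of the optimum for generic \texorpdfstring{$P$}{P}}\label{sec:generic}

Lemma~\ref{lem:dual} gives $G_P\subseteq\Gamma$. This section shows that equality holds almost always, and it gives a sufficient condition for a contact graph to be typical.

Let $N=d(|\Xcal|+|\Ycal|)$, and let $\Rcal(\Gamma)\subseteq\Rb^N$ be the set of configurations with contact graph~$\Gamma$. It is an open subset of the solution set of the equations $\langle a(x),b(y)\rangle=1$, $(x,y)\in\Gamma$. The stresses are the linear relations among the gradients of these equations. Hence the Jacobian has rank
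\[
\rho=|\Gamma|-\dim\Omega ,
\]
and the local dimension of $\Rcal(\Gamma)$ is at most $N-\rho$; compare \cite[Section~3]{RSZ}.

A configuration is \emph{regular} if $\Rcal(\Gamma)$ is a smooth manifold of dimension $N-\rho$ near it. A configuration with $\Omega=0$ is regular by the implicit function theorem. Near a regular configuration, $\rho$ cannot drop by semicontinuity, and it cannot grow on $\Rcal(\Gamma)$ by the dimension bound. So all nearby points of $\Rcal(\Gamma)$ are regular, and $\Omega$ varies continuously there.

The first part of the next theorem is an instance of generic strict complementarity, cf.~\cite{BDL}.

\begin{thm}\label{thm:generic}
\begin{enumerate}
\item For almost every $P$, the graph $G_P$ is connected and equals the contact graph of every configuration that belongs to~$P$.
\item Let $(a,b)$ be a regular configuration with connected contact graph~$\Gamma$. Let $w\in\Rb^\Gamma_{>0}$, and let $\Ucal$ be a neighbourhood of $(a,b,w)$ in $\Rcal(\Gamma)\times\Rb^\Gamma_{>0}$. Then, with positive probability, $\Delta_P$ contains a multiple of the array $w'(x,y)a'_t(x)b'_t(y)$ for some $(a',b',w')\in\Ucal$. In particular, $\Gamma$ is $d$-typical.
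\end{enumerate}
\end{thm}
\begin{proof}
Let $\Mcal$ be the space of pairs of arrays on $\Tcal\times\Xcal$ and $\Tcal\times\Ycal$ with equal $T$-marginals. It has dimension $N-d$. Taking pair marginals is a linear surjection onto $\Mcal$, and it maps the positive arrays onto the positive pairs. Hence a semialgebraic cone of positive pairs is hit with positive probability if and only if it has dimension $N-d$. We use the usual rules for dimensions of fibres and images of semialgebraic maps~\cite{BCR}.

The group $\Rb^\Tcal_{>0}$ acts freely on configurations by $a_t\mapsto c_ta_t$, $b_t\mapsto b_t/c_t$. This action changes neither $\Gamma$ nor any~$Q_w$.

(1) For a fixed configuration, the pair marginals of the $Q_w$ with $w\ge0$ form a polyhedral cone in $\Mcal$ of dimension~$\rho$. Its relative interior is the image of $\{w>0\}$. If the configuration belongs to $P$ and $G_P\ne\Gamma$, the marginals of $P$ therefore lie in the relative boundary of the cone.

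Let $Z$ be the semialgebraic set of pairs consisting of a configuration and a point of this relative boundary. The configurations with given $\Gamma$ and $\rho$ form a set of dimension at most $N-\rho$, so $\dim Z\le N-1$. Because of the group action, every non-empty fibre of $Z\to\Mcal$ has dimension at least~$d$. The image thus has dimension less than $N-d$.

The graph $G_P$ has no isolated vertices. If it is disconnected, a component with rows $S$ and columns $S'$ yields the non-trivial linear equation $P(X\in S)=P(Y\in S')$. These finitely many equations define a null set.

(2) We may take $\Ucal$ to be a small semialgebraic product neighbourhood. The pairs consisting of $(a',b')$ and the marginals of $w'a'b'$, for $(a',b',w')\in\Ucal$, form a set $Z'$ of dimension $(N-\rho)+\rho=N$.

Suppose that two points of $Z'$ have the same image in~$\Mcal$. After normalization they give two optimizers of the same problem, both with $(X,Y)$-support~$\Gamma$. By Lemma~\ref{lem:dual}, the products $a'_t(x)b'_t(y)$ of the two configurations agree on~$\Gamma$. Since $\Gamma$ is connected, the two configurations lie in one orbit. So the fibres of $Z'\to\Mcal$ have dimension at most $d$, and the image has dimension $N-d$. For the corresponding $P$, Lemma~\ref{lem:dual} gives $G_P=\Gamma$.
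\end{proof}

Embeddings of complexes are understood to be piecewise linear. The row sets of the maximal rectangles of a graph are the non-empty intersections of one or more of the sets~$\partial y$. We identify a maximal rectangle with its row set. The passage from rectangles to faces in the next proof is also used by Dobbins~\cite{Dob}.

\begin{lemma}\label{lem:embed}
If $\Gamma$ is the contact graph of a configuration, then $K(\Gamma)$ embeds in $\Rb^{d-1}$. Hence $K(G_P)$ embeds in $\Rb^{d-1}$ for almost every~$P$.
\end{lemma}
\begin{proof}
Let $I=\conv\{a(x):x\in\Xcal\}$. For a maximal rectangle $S\times S'$, the equations $\langle\cdot,b(y)\rangle=1$, $y\in S'$, cut out a non-empty face of $I$, possibly $I$ itself. This face contains $a(x)$ exactly when $x\in S$. Thus $K(\Gamma)$ is a subcomplex of the barycentric subdivision of~$I$. It lies in the set $\{z\in\Rb^\Tcal_{>0}:\max_y\langle z,b(y)\rangle=1\}$, which meets each ray from the origin at most once. Central projection to the hyperplane $\sum_tz_t=1$ is injective on this set and takes simplices to simplices. The second statement follows from Theorem~\ref{thm:generic}(1).
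\end{proof}

\section{The case of binary or ternary \texorpdfstring{$T$}{T}}\label{sec:three}

\subsection{Uniqueness}

Let $Q$ be an optimizer with $(X,Y)$-support~$G_P$. An \emph{elementary move} is a non-zero array
\[
v(x)\,v'(y)\,Q(t|x,y)
\]
with vanishing pair marginals, where $\supp v\times\supp v'$ is a rectangle of~$G_P$. Its \emph{size} is $|\supp v|+|\supp v'|$. Adding a small multiple of an elementary move to $Q$ gives another optimizer. This is the perturbation from the proof of \cite[Theorem~3.6]{RSJ}, restricted to a rectangle.

For the vertices and facets of a $3$-polytope, the next lemma is the count behind the Legendre--Steinitz theorem; see~\cite{RSZ}.

\begin{lemma}\label{lem:nostress}
Let $d\le3$. Suppose that no $a(x)$ is a convex combination of the $a(x')$ with $x'\ne x$, and that the same holds for the~$b(y)$. Then $\Omega=0$.
\end{lemma}
\begin{proof}
Suppose that $\omega\ne0$ is a stress, and delete all rows and columns in which it vanishes. The hypothesis persists. It implies that any three of the $A_x$ are linearly independent, and so are any three of the~$B_y$.

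Each row of $\omega$ is a non-zero relation among the $B_y$ with $y\in\partial x$. Hence $|\partial x|\ge4$, and three independent forms vanish at~$A_x$. This forces $d=3$, and it shows that $\{x\}\times\partial x$ is a maximal rectangle. Likewise $|\partial y|\ge4$, and $\partial y\times\{y\}$ is a maximal rectangle. So $\Gamma$ is a subgraph of $K(\Gamma)$, and it is planar by Lemma~\ref{lem:embed}. But a simple bipartite planar graph has a vertex of degree at most three.
\end{proof}

\begin{thm}\label{thm:local}
Let $d\in\{2,3\}$. For almost every $P$, the difference of any two optimizers is a sum of elementary moves of size at most $d+3$. In particular, for almost every $P$ the optimizer is unique if and only if there is no such move.
\end{thm}
\begin{proof}
We claim that, in any configuration, every stress $\omega$ is a sum of stresses $v\otimes v'$, where $v$ is a linear relation among the $A_x$, $v'$ is a linear relation among the $B_y$, and $\supp v\times\supp v'\subseteq\Gamma$. We use induction on $|\Xcal|+|\Ycal|$.

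If $\omega\ne0$, then by Lemma~\ref{lem:nostress} and symmetry we may assume that $a(x)=\sum_i\mu_ia(x_i)$, where $x_i\neq x$, $\mu_i>0$ and $\sum_i\mu_i=1$. Every $y\in\partial x$ is then adjacent to all~$x_i$. Let $v=e_x-\sum_i\mu_ie_{x_i}$, where $e$ denotes unit vectors, and let $v'$ be row $x$ of~$\omega$. Then $v\otimes v'$ is a stress of the required form, and $\omega-v\otimes v'$ vanishes in row~$x$. Delete this row and apply the induction hypothesis. This proves the claim.

Every linear relation is a sum of minimal relations supported within its support. So we may assume that $v$ and $v'$ are minimal, with supports of sizes $k$ and~$l$. The corresponding vectors and forms span spaces of dimensions $k-1$ and $l-1$ that annihilate each other. Hence $k+l-2\le d+1$.

For almost every $P$ we have $\Gamma=G_P$ by Theorem~\ref{thm:generic}(1). Since $Q(t|x,y)=a_t(x)b_t(y)$ on $G_P$, the arrays $Q_{v\otimes v'}$ are elementary moves, and the theorem follows from~\eqref{eq:OP}.
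\end{proof}

\begin{remark}
A minimal relation with $k=2$ says that $a(x)=a(x')$, so that $T$ is independent of $X$ given $Y$ on the rectangle. For binary $T$, all the moves in the proof are of this kind or its transpose. For ternary $T$ there is one further kind: a $3\times3$ rectangle on which both the $a(x)$ and the $b(y)$ are collinear.
\end{remark}

\subsection{The typical supports}

We use Steinitz's theorem \cite[Theorem~4.1]{Zie}: every simple $3$-connected plane graph is the graph of a $3$-polytope, whose facets correspond to the faces of the drawing.

\begin{lemma}\label{lem:polytope}
Let $d\in\{2,3\}$, and suppose that $K(G)$ embeds in $\Rb^{d-1}$. Then the poset $\Lcal$ of maximal rectangles of $G$ is isomorphic to a set of non-empty proper faces of a $d$-polytope, ordered by inclusion, which omits at least one facet.
\end{lemma}
\begin{proof}
Call the minimal elements of $\Lcal$ \emph{black}, the remaining maximal elements \emph{white}, and all others \emph{middle}.

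If $d=2$, then $K(G)$ is a disjoint union of paths, and there are no middle elements. Join the paths by long new paths to one properly coloured cycle. This cycle is the vertex--edge incidence graph of a polygon.

Let $d=3$. Chains in $\Lcal$ have at most three elements, and $\Lcal$ becomes a lattice when a top and a bottom are adjoined.

\emph{Step 1: completing the middle elements.}
A middle element $e$ has only black elements below it and only white elements above it. There are at most two of each, since no edge of a planar complex lies in three triangles. Suppose that only one element lies below~$e$. Then each edge $ef$ with $f>e$ lies in just one triangle. Add a new black element $v$ covered only by~$e$. Draw $v$ near $e$ in the free sector at $e$, and draw the triangles $vef$ as thin strips along the free sides of the edges~$ef$. This preserves both planarity and the lattice property. By this operation and its dual, we arrange that each middle element has exactly two elements below it and two above it.

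Let $H$ be the plane graph of comparabilities between black and white elements. The star of a middle element is a disc bounded by a $4$-cycle of~$H$. This disc is a face of $H$, which we call a \emph{square}. Every $4$-cycle $vfv'f'$ of $H$ bounds a square, because the join $v\vee v'$ is a middle element below $f$ and~$f'$.

\emph{Step 2: extending $H$ to a quadrangulation.}
Add a disjoint, properly coloured hexagon in the unbounded face. While the graph is disconnected, join two components by a path through a common face. While it has a cut vertex, take two consecutive edges at that vertex that lie in different blocks, and join their other ends by a path through the face between them. None of the faces used is a square. Give each new path length at least five and the parity that keeps the colouring proper. The result is $2$-connected and has no new $4$-cycles.

Each face, including the unbounded one, is now bounded by a cycle $v_1\dots v_{2k}$. If $k\ge3$, insert into the face a cycle $w_1\dots w_{2k}$, the edges $v_iw_i$, and a centre adjacent to $w_1,w_3,\dots,w_{2k-1}$. A new $4$-cycle is either $v_iv_{i+1}w_{i+1}w_i$ or consists of a centre and three consecutive~$w_i$. We obtain a simple quadrangulation $H^+$ of the sphere in which every $4$-cycle bounds a face. It contains $H$ as an induced subgraph.

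\emph{Step 3: applying Steinitz's theorem.}
The graph $H^+$ contains no $K_{2,3}$. Otherwise all three regions of this subgraph would be faces, although $H^+$ has more than five vertices. It follows that all degrees are at least three, since the two faces at a vertex of degree two would form a~$K_{2,3}$.

Draw in each face the diagonal between its black vertices. As there is no $K_{2,3}$, the diagonals form a simple plane graph. Its faces correspond to the white vertices, and each is bounded by the cycle through the neighbours of its white vertex. Two of these faces share at most two vertices. If they share two, the resulting $4$-cycle bounds a face of $H^+$, so they share the edge between these vertices. The graph of diagonals is therefore $3$-connected: a separating pair of vertices would lie on two faces that do not share an edge joining the pair.

Take the polytope given by Steinitz's theorem. Send black elements to vertices, white elements to facets, and each middle element to the diagonal of its square. This is an order embedding, and it omits the white vertices of the added hexagon.
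\end{proof}

\begin{thm}\label{thm:steinitz}
Let $d\in\{2,3\}$. A graph $G\subseteq\Xcal\times\Ycal$ is $d$-typical if and only if it is connected and $K(G)$ embeds in~$\Rb^{d-1}$. This can be decided in time polynomial in $|\Xcal|+|\Ycal|$.
\end{thm}
\begin{proof}
Necessity follows from Theorem~\ref{thm:generic}(1) and Lemma~\ref{lem:embed}.

For sufficiency, place the polytope $\Pi$ of Lemma~\ref{lem:polytope} in $\{1\}\times\Rb^d$. Put $S_x=\bigcap_{y\in\partial x}\partial y$, so that $(x,y)\in G$ if and only if $S_x\subseteq\partial y$. Let $A_x$ be a relative interior point of the face assigned to~$S_x$. Let $B_y$ be non-negative on $\Pi$ and vanish on it exactly in the face assigned to~$\partial y$. The contact graph is~$G$. All $B_y$ are positive in the relative interior of an omitted facet, and hence at a point $o$ just outside it. Separating $o$ from $\Pi$ gives a form $\lambda$ as in Lemma~\ref{lem:positive}. So $\Rcal(G)$ is non-empty.

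By Theorem~\ref{thm:generic}(2), it remains to find a regular point of $\Rcal(G)$. As long as possible, delete a row or column whose neighbourhood in the current graph is the intersection of the neighbourhoods of one or more other rows or columns, respectively. The neighbourhood of a convex combination is such an intersection. So what is left of our configuration satisfies the hypothesis of Lemma~\ref{lem:nostress} and is regular.

Now undo the deletions in reverse order. Suppose that $G'$ has a regular configuration, and that $G''$ arises by adding a row $x$ with $\partial x=\bigcap_i\partial x_i$; columns are treated in the same way. Moving to a nearby point of $\Rcal(G')$ at which the rank $r$ of $\{b(y):y\in\partial x\}$ is largest, we may assume that this rank is locally constant. Let $a(x)$ be the average of the~$a(x_i)$. This gives a point of $\Rcal(G'')$.

At all nearby points of $\Rcal(G')$, the equations $\langle a(x),b(y)\rangle=1$, $y\in\partial x$, for the unknown $a(x)$ have rank $r$ and are solved by the average. Hence $\Rcal(G'')$ is locally a manifold whose dimension exceeds that of $\Rcal(G')$ by $d-r$. The dimension of the kernel of the Jacobian grows by at most $d-r$. So the new configuration is regular.

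For the algorithm, list the non-empty intersections of at most four sets~$\partial y$. Reject if the list contains a chain with four members. Otherwise the list contains all maximal rectangles, because an irredundant intersection of four or more sets would produce such a chain. It remains to test whether $K(G)$ is a disjoint union of paths, for $d=2$, or whether it is planar, for $d=3$. Planarity of a $2$-dimensional complex can be decided in polynomial time \cite{GR,MTW}.
\end{proof}

\section{The case of four or more states}\label{sec:four}

Throughout this section $d\ge4$ is fixed. We encode a planar point set in the chords of a polygon, and we attach one small layer of rows and columns for each triple of points whose orientation is to be prescribed. The consequences are collected in Theorem~\ref{thm:universal}. The idea of forcing three chords of a hexagon to be concurrent in dimension four comes from the basic building block in \cite{RG,RGZ}.

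\subsection{Ladders}

Consider the labels $1^+,\dots,n^+,n^-,\dots,1^-$ in this cyclic order, with $n\ge3$. Use coordinates $u=(u_0,u_1,u_2)$ on~$\Rb^3$. A \emph{ladder} is a convex $2n$-gon in the plane $u_0=1$, with vertices $U(i^\pm)$ in this cyclic order, that has two properties. First, $u_1$ is positive at all $U(i^+)$ and negative at all~$U(i^-)$. Second, the \emph{rung} from $U(i^-)$ to $U(i^+)$ lies on the line
\[
\ell_i(u):=u_2-s_iu_0-r_iu_1=0,\qquad\text{where }s_1<\dots<s_n .
\]
We call $(s_i,r_i)$ the \emph{points} of the ladder.

Every convex $2n$-gon with these labels is a ladder in suitable coordinates: take as the $u_2$-axis the line through the midpoints of the first and last rungs. Every sequence $(s_i,r_i)$ with increasing $s_i$ arises from a ladder: intersect the lines with a sufficiently thin ellipse around a long segment of the $u_2$-axis.

Let $i<k<l$. Since the diagonals of a convex quadrilateral cross, there are unique positive coefficients with
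\begin{equation}\label{eq:quads}
\begin{aligned}
\alpha^+U(i^+)-\alpha^-U(i^-)&=\beta\,U(k^+)-U(k^-),\\
\gamma^+U(l^+)-\gamma^-U(l^-)&=\beta'U(k^+)-U(k^-).
\end{aligned}
\end{equation}
Put $\sigma=(r_k-r_i)/(s_k-s_i)$ and $\sigma'=(r_l-r_k)/(s_l-s_k)$. The \emph{orientation} of the points $i,k,l$ is the sign of $\sigma'-\sigma$.

\begin{lemma}\label{lem:sign}
The orientation equals the sign of $\beta-\beta'$.
\end{lemma}
\begin{proof}
On rung $k$ we have $\ell_i=(s_k-s_i)(1+\sigma u_1)$. The last factor is positive there, since line $i$ does not meet this rung. Let $u^\pm$ be the $u_1$-coordinate of $U(k^\pm)$. Applying $\ell_i$ to the first relation gives $\beta=(1+\sigma u^-)/(1+\sigma u^+)$. The same holds for $\beta'$ and~$\sigma'$. Therefore
\[
\beta-\beta'=\frac{(\sigma'-\sigma)(u^+-u^-)}{(1+\sigma u^+)(1+\sigma'u^+)}.\qedhere
\]
\end{proof}

\subsection{The graph of a list of orientations}

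Let $\tau_1,\dots,\tau_m$ be triples that cover $\{1,\dots,n\}$, with repetitions allowed, and let $\chi_1,\dots,\chi_m\in\{-,0,+\}$. A \emph{realization} of $(\tau,\chi)$ is a sequence of points $(s_i,r_i)$ with increasing $s_i$ in which each $\tau_j$ has orientation~$\chi_j$. When $j$ is fixed we write $\tau_j=\{i<k<l\}$.

The graph $G(\tau,\chi)$ has two rows $q_1,q_2$ and, for each $j$, a \emph{layer} of six rows $(j,v)$ with labels $v\in\{i^\pm,k^\pm,l^\pm\}$. Its columns are as follows.
\begin{itemize}
\item A column $C_0$ is adjacent only to~$q_1$.
\item For each pair $e$ of cyclically consecutive labels, a column $C_e$ is adjacent to $q_1$, $q_2$ and all rows with label in~$e$.
\item For each $j$, four columns have all their neighbours in layer~$j$. The column $F_j$ is adjacent to the whole layer, $F_j'$ to $i^\pm,k^\pm$, and $F_j''$ to $k^\pm,l^\pm$. The column $F_j'''$ is adjacent to
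\[
i^-,l^+\ \text{ if }\chi_j=+,\qquad i^+,l^-\ \text{ if }\chi_j=-,\qquad i^\pm,l^\pm\ \text{ if }\chi_j=0 .
\]
\end{itemize}
Finally there are $d-4$ \emph{extra} rows and $d-4$ extra columns, matched in pairs. Each of them is adjacent to everything on the other side except its partner. The graph is connected. We write $A(x)$ for $A_x$, and we use the name of a column also for its linear form.

\begin{lemma}\label{lem:sound}
If $G(\tau,\chi)$ is the contact graph of a homogeneous configuration in $\Rb^{d+1}$, then $(\tau,\chi)$ has a realization.
\end{lemma}
\begin{proof}
The extra forms are independent. Their common kernel $V$ has dimension five and contains the vectors of all rows that are not extra. We work in~$V$. The vector $A(q_1)$ is non-zero, and $C_0$ shows that $A(q_2)$ is independent of it. Let $\pi$ be the quotient map by their span. Its image has dimension three, and the forms $C_e$ descend to it.

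A label $v$ lies in two pairs $e,e'$. The forms $C_e$ and $C_{e'}$ are non-zero and have different zero sets, so they are independent. Hence all $\pi A(j,v)$ lie in one line through the origin. Rescale the layer vectors so that $\sum_eC_e$ equals one on them. Then $U(v):=\pi A(j,v)$ does not depend on~$j$. Each $C_e$ vanishes at two consecutive points $U(v)$ and is positive at all others. So these points form a convex $2n$-gon in the given cyclic order, and we choose coordinates in which it is a ladder.

Fix a layer and drop $j$ from the notation for its vectors. The vectors $A(i^\pm)$ and $A(k^\pm)$ lie in the $3$-dimensional space $\ker F_j\cap\ker F_j'$. Their images span the quotient, so $\pi$ is injective on this space. Thus the first relation in \eqref{eq:quads} holds with $A$ in place of~$U$. So does the second, by the same argument with~$F_j''$. Subtracting them gives
\begin{equation}\label{eq:third}
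\alpha^+A(i^+)-\alpha^-A(i^-)-\gamma^+A(l^+)+\gamma^-A(l^-)=(\beta-\beta')\,A(k^+).
\end{equation}
Applying $F_j'''$ shows that $\beta-\beta'$ has sign~$\chi_j$. By Lemma~\ref{lem:sign}, the points of the ladder are a realization.
\end{proof}

\begin{lemma}\label{lem:construct}
Every realization of $(\tau,\chi)$ gives rise to a configuration with contact graph $G(\tau,\chi)$.
\end{lemma}
\begin{proof}
First let $d=4$. Take a ladder with the given points, and use coordinates $(u;z_1,z_2)$ on~$\Rb^5$. Put
\begin{gather*}
A(q_1)=(0;0,1),\qquad A(q_2)=(0;-1,0),\\
A(j,v)=\big(U(v);\,j+h,\;j^2+2jh\big),\qquad\text{where }h=\epsilon\,|\ell_k(U(v))| .
\end{gather*}
Here $k$ is the middle index of $\tau_j$, and $\epsilon>0$ is so small that always $h<1/2$. Let $C_e$ be a form in $u$ that is non-negative on the polygon and defines its edge~$e$. Put
\[
C_0=(m+1)u_0-z_1,\qquad F_j=z_2-2jz_1+j^2u_0,\qquad\psi_j=z_1-ju_0 .
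\]
On layer $j'$ the form $F_j$ takes the values $(j'-j)^2+2h(j'-j)$. Hence $C_0$, $C_e$ and $F_j$ have the required signs on all rows. On layer $j$ we have $\psi_j=h$, and $\ell_k$ is negative on rung $i$ and positive on rung~$l$. So
\[
F_j'=\psi_j+\epsilon\ell_k+MF_j,\qquad F_j''=\psi_j-\epsilon\ell_k+MF_j
\]
have the required signs on layer $j$, and also on all other rows if $M$ is large.

The six vectors of layer $j$ span $\ker F_j$, and their linear relations are spanned by the two lifts of~\eqref{eq:quads}. Assign the value $1$ to $k^+$, the value $(\beta+\beta')/2$ to $k^-$, and the value $0$ to the neighbours of~$F_j'''$. If $\chi_j=0$, these values satisfy both relations. Otherwise the relations determine the two remaining values, and these are positive by Lemma~\ref{lem:sign}. In both cases the six values are those of a linear combination of $u_0,u_1,u_2,\psi_j$. Add $MF_j$ to it to obtain~$F_j'''$.

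Let $o=(U_0;-1,-1)$, where $U_0$ is an interior point of the polygon, and let $\lambda=2z_2-z_1$. Then $F_j(o)=j^2+2j-1>0$, so for large $M$ the forms of all columns are positive at~$o$. Also, $\lambda$ is positive on all rows, and $\lambda(o)=-1$. So Lemma~\ref{lem:positive} applies.

For $d>4$, work in $\Rb^5\oplus\Rb^{d-4}$, and use the new unit vectors and coordinates for the extra rows and columns. Add the new unit vectors to $o$, and add a small positive multiple of each new coordinate to~$\lambda$.
\end{proof}

\subsection{The stresses}

For $\tau_j=\{i<k<l\}$ define
\[
\nu_j=(s_l-s_k)\,e_i+(s_i-s_l)\,e_k+(s_k-s_i)\,e_l\in\Rb^n .
\]
The three points of $\tau_j$ are collinear if and only if $\langle\nu_j,r\rangle=0$.

\begin{lemma}\label{lem:stress}
Consider the configuration of Lemma~\ref{lem:construct}.
\begin{enumerate}
\item If no $\chi_j$ is zero, then $\Omega=0$.
\item If $r=0$, so that all $\chi_j$ are zero, then there is an isomorphism
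\[
\Omega\cong\Big\{c\in\Rb^m:\sum_jc_j\nu_j=0\Big\}.
\]
Under it, the entries of a stress at $((j,i^+),F_j''')$ and $((j,i^-),F_j''')$ are fixed non-zero multiples of $c_j$, with factors of opposite signs.
\item If $r=0$ and the $\nu_j$ span a space of dimension $n-2$, then the configuration is regular.
\end{enumerate}
\end{lemma}
\begin{proof}
We compute in the homogeneous coordinates of the previous proof. The new coordinates show that a stress vanishes in all extra rows and columns. So we may assume $d=4$ in (1) and~(2).

Fix a layer~$j$. Let $\omega^0,\omega',\omega'',\omega'''\in\Rb^6$ be the columns $F_j,F_j',F_j'',F_j'''$ of a stress~$\omega$. Each of them is a linear relation among the vectors of the layer. In particular, $\omega'$ and $\omega''$ are multiples of the first and the second relation in~\eqref{eq:quads}. Expand the row equations of the layer in the basis $u_0,u_1,u_2,\psi_j,F_j$. If $\theta$ is the coefficient of $\psi_j$ in $F_j'''$, the last two components read
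\begin{equation}\label{eq:rows1}
\omega'+\omega''+\theta\omega'''=0,\qquad\omega^0+M(\omega'+\omega''+\omega''')=0 .
\end{equation}
Given \eqref{eq:rows1}, the four columns contribute to row $(j,v)$ a form $g(j,v)$ that depends only on $u$ and vanishes at~$U(v)$. What remains of the row equation is
\begin{equation}\label{eq:rows2}
g(j,v)+\omega\big((j,v),C_e\big)\,C_e+\omega\big((j,v),C_{e'}\big)\,C_{e'}=0,
\end{equation}
where $e,e'$ are the two pairs containing~$v$. The forms $C_e,C_{e'}$ are a basis of the annihilator of~$U(v)$. So \eqref{eq:rows2} has a unique solution for these two entries.

(1) The two neighbours of $F_j'''$ are linearly independent, so $\omega'''=0$. Since the relations \eqref{eq:quads} are independent, \eqref{eq:rows1} and \eqref{eq:rows2} show that all layer rows of $\omega$ vanish. The column equations then show that the rows $q_1,q_2$ vanish too.

(2) Now $h$ is constant on each rung, and $A(j,p^+)-A(j,p^-)$ points in the $u_1$-direction. Let $D_p$ be the vector $e_{p^+}-e_{p^-}$ divided by the length of rung~$p$. The relations supported on two rungs are the multiples of the differences of the~$D_p$. We have $\theta\ne0$, since no non-zero form in $u$ vanishes on two rungs. So the solutions of the four column equations and of \eqref{eq:rows1} are given by
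\[
\omega'=\kappa(D_i-D_k),\qquad\omega''=\kappa(D_k-D_l),\qquad\theta\omega'''=\kappa(D_l-D_i),
\]
with $\kappa\in\Rb$ arbitrary and $\omega^0$ determined by~\eqref{eq:rows1}.

Let $E',E'',E'''$ be the $u$-components of $F_j'$, $F_j''$ and $F_j'''/\theta$ in the above basis. On the rungs $p=i,k,l$, the form $g(j,v)$ is $\kappa D_p(v)$ times
\[
E'-E''',\qquad E''-E',\qquad E'''-E'',
\]
respectively. Each of these three forms vanishes on its rung, so they are multiples of $\ell_i,\ell_k,\ell_l$. They add up to zero, and the middle one is $-2\epsilon\ell_k\ne0$. Up to scale, the only relation among $\ell_i,\ell_k,\ell_l$ is~$\nu_j$. Hence
\[
g(j,v)=c_j\,\nu_{j,p}\,D_p(v)\,\ell_p\qquad\text{for }v=p^\pm,
\]
where $c_j$ is a fixed non-zero multiple of~$\kappa$.

Modulo $A(q_1)$ and $A(q_2)$, the column equation at $C_e$ says that $\sum_j\omega((j,v),C_e)=0$ for both labels $v\in e$. By \eqref{eq:rows2}, these conditions together are equivalent to $\sum_jg(j,v)=0$ for all $v$, that is, to $\sum_jc_j\nu_j=0$. When this holds, the column equations at $C_0$ and the $C_e$ have a unique solution for the rows $q_1$ and~$q_2$.

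The row equations at $q_1$ and $q_2$ are then automatic. Indeed, the column equations give $\sum_{x,y}\omega(x,y)\,A_x\otimes B_y=0$, each layer row contributes zero to this sum, and $A(q_1),A(q_2)$ are independent.

(3) Choose $J$ such that the $\nu_j$ with $j\in J$ are a basis of the span. For $j\notin J$, omit the contact equation of the pair $((j,i^+),F_j''')$. By (2), the remaining equations have independent gradients, and their number is~$\rho$. Near our configuration they therefore define a manifold of dimension $N-\rho$. It suffices to show that the omitted equations hold on it.

The proof of Lemma~\ref{lem:sound} uses $F_j'''$ only in its last step. So every nearby solution of the remaining equations gives a ladder, and \eqref{eq:third} holds in every layer. Choosing coordinates on the quotient close to the original ones, its points $(s',r')$ are close to $(s,0)$. For $j\in J$ the last step applies as well and gives $\langle\nu_j(s'),r'\rangle=0$. These $n-2$ vectors $\nu_j(s')$ are still independent, and they are orthogonal to $(1,\dots,1)$ and to~$s'$. Hence $r'$ is a combination of these two vectors, and all points are collinear. Thus $\beta=\beta'$ in every layer. By \eqref{eq:third}, a form that vanishes at $A(i^-)$ and $A(l^\pm)$ also vanishes at~$A(i^+)$.
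\end{proof}

It remains to see that the relations among the $\nu_j$ can be prescribed.

\begin{lemma}\label{lem:levers}
Let $W\subseteq\Rb^L$ be a linear subspace, $L\ge1$. There are numbers $s_1<\dots<s_n$ and triples covering $\{1,\dots,n\}$ with the following properties. The $\nu_j$ span a space of dimension $n-2$. The last $L$ coordinates, rescaled by non-zero factors, map $\{c:\sum_jc_j\nu_j=0\}$ isomorphically onto~$W$.
\end{lemma}
\begin{proof}
Let $p=L-\dim W$. Write $W=\{c:\sum_hc_h\phi_h=0\}$, where the linear forms $\phi_1,\dots,\phi_L$ span the dual of~$\Rb^p$. We construct the set $S=\{s_1,\dots,s_n\}$. We regard $\nu_j$ as a linear form on functions $f:S\to\Rb$, which vanishes exactly when $f$ is affine on the triple.

Start with $0$, $1$ and $p$ further numbers, called inputs. A \emph{step} adds one new number to $S$, together with one triple consisting of the new number and two old ones. The forms of the steps are linearly independent. A function $f$ in their common kernel with $f(0)=f(1)=0$ is determined by the vector $\xi\in\Rb^p$ of the values $f(s)/s$ at the inputs, and $\xi$ is arbitrary. Say that $s\ne0$ \emph{carries} the form $\phi$ if $f(s)/s=\phi(\xi)$ for all such~$f$. The inputs carry the coordinates, and $1$ carries the zero form.

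A step with triple $\{0,s,s'\}$ copies the form carried by $s$ to any new number~$s'$. Next, $f$ is affine in $s$ if and only if $f(s)/s$ is affine in~$1/s$. So if $s',s''$ carry $\phi',\phi''$ and
\[
\frac1s=\frac\eta{s'}+\frac{1-\eta}{s''},
\]
then a step with triple $\{s,s',s''\}$ makes $s$ carry $\eta\phi'+(1-\eta)\phi''$. For $\eta\ne0,1$, the number $s$ exists and is new if we first copy $\phi'$ and $\phi''$ to generic positions. Every linear form is an iterated affine combination of zero and the coordinates. After finitely many steps, each $\phi_h$ is therefore carried by some $s^{(h)}\notin\{0,1\}$.

Finally append the $L$ triples $\{0,1,s^{(h)}\}$. The common kernel of the steps is the direct sum of the affine functions and~$\Rb^p$. The $h$-th appended form vanishes on the first summand and is a non-zero multiple of $\phi_h$ on the second. So the common kernel of all forms consists of the affine functions. This gives the dimension $n-2$, and it shows that the triples cover~$S$. A combination of the appended forms lies in the span of the steps exactly when its rescaled coefficients lie in~$W$. In that case it is a combination of the steps in just one way.
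\end{proof}

\subsection{Universality}

We use the theorem of Mn\"ev and Shor \cite{Mnev,Shor}; see \cite{Mat} for an exposition. It states that it is $\exists\Rb$-complete to decide whether given non-zero signs on the ordered triples of a finite set are the orientations of a set of points in the plane.

\begin{thm}\label{thm:universal}
Fix $d=|\Tcal|\ge4$.
\begin{enumerate}
\item For every non-empty polytope $\Pi$ there are finite sets $\Xcal,\Ycal$ and a strictly positive $P$ such that $\Ocal_P$ is affinely isomorphic to~$\Pi$.
\item If $\Pi$ is simple, then for these alphabets $\Ocal_P$ is combinatorially equivalent to $\Pi$ with positive probability.
\item For every $L$ there are $\Xcal,\Ycal$ for which the following has positive probability: the optimizer is not unique, and any two distinct optimizers differ in at least $L$ rows and at least $L$ columns.
\item It is $\exists\Rb$-hard to decide whether a given bipartite graph is $d$-typical.
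\end{enumerate}
\end{thm}
\begin{proof}
(1) Move the origin into the relative interior of $\Pi$, and use the linear parts of the facet inequalities as coordinates. This represents $\Pi$ as
\[
\{c\in W:c_h\ge-1\text{ for }h=1,\dots,L\}
\]
with a subspace $W\subseteq\Rb^L$. If $\Pi$ is a point, take $L=1$ and $W=0$. Take $s$ and $\tau$ from Lemma~\ref{lem:levers}, and apply Lemma~\ref{lem:construct} with $r=0$ and $\chi=0$.

By Lemma~\ref{lem:stress}(2), we have $\Omega\cong W$. Moreover, there are distinct pairs $(x_h,y_h)\in\Gamma$ and constants $\kappa_h>0$ with $\omega(x_h,y_h)=\kappa_hc_h$; the sign is arranged by choosing between $i^+$ and~$i^-$. Put $w(x_h,y_h)=\kappa_h$. At all other pairs of $\Gamma$, take $w$ so large that $w+\omega>0$ for all $\omega\in\Pi$. Then $\{\omega\in\Omega:w+\omega\ge0\}=\Pi$. Normalize $Q_w$ to a distribution $Q$, and let $P(t,x,y)=Q(t)Q(x|t)Q(y|t)$. The claim follows from~\eqref{eq:OP}.

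(2) The configuration is regular by Lemma~\ref{lem:stress}(3). So the stress space varies continuously on a neighbourhood $\Ucal$ of $(a,b,w)$. On $\Ucal$, the polytope \eqref{eq:OP} is given by small perturbations of the facet inequalities of $\Pi$ and of inequalities that are strict on~$\Pi$. Such perturbations do not change the combinatorial type of a simple polytope. Now apply Theorem~\ref{thm:generic}(2).

(3) Use the same construction with $W$ spanned by $(1,\dots,1)\in\Rb^L$, and take any $w>0$. Then $\Omega$ is a line, and its generator is non-zero at the pairs $((j,i^+),F_j''')$ of $L$ different layers. By regularity, both properties persist nearby. Apply Theorem~\ref{thm:generic}(2) and~\eqref{eq:OP}.

(4) Let non-zero signs on the triples of a set with $n+1\ge4$ elements be given. If they are realizable, the set can be numbered $0,\dots,n$ so that $(0,i,k)$ is positive for all $0<i<k$: take a vertex of the convex hull and sort the other points by angle. Whether such a numbering exists can be read off from the signs in polynomial time, so we may assume that it is given.

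Let $(\tau,\chi)$ list all triples in $\{1,\dots,n\}$ with their signs. The given signs are realizable if and only if $(\tau,\chi)$ has a realization with $s_1<\dots<s_n$. In one direction, send point $0$ to vertical infinity by a projective map. In the other, add point $0$ far above the remaining points.

If $G(\tau,\chi)$ is $d$-typical, then $(\tau,\chi)$ has a realization by Theorem~\ref{thm:generic}(1) and Lemma~\ref{lem:sound}. Conversely, a realization gives a configuration with $\Omega=0$ by Lemmas~\ref{lem:construct} and~\ref{lem:stress}(1). Then $G(\tau,\chi)$ is $d$-typical by Theorem~\ref{thm:generic}(2). The graph has $O(n^3)$ vertices and can be written down in polynomial time.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Three binary variables]
The connected graphs on $2+2$ vertices are the full square and the four graphs with one pair missing. For these, $K(G)$ is a point or a segment, so all five are $2$-typical. They correspond to the interior solutions and the corner solutions in \cite[Section~5]{RSJ}.

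Exceptional distributions have further supports. Let $X=Y$ under $P$, and suppose that $T$ is not independent of~$X$. Then both unique informations vanish, so $P(T|X=x)=P(T|Y=y)$ on~$G_P$. Hence $G_P$ is the diagonal, which is disconnected.
\end{example}

\begin{example}[Ternary targets detect planarity]
Let $H$ be a connected simple graph with all degrees at least two. Let $\Xcal$ be its vertices, $\Ycal$ its edges, and $G$ the incidence relation. Then $K(G)$ is the subdivision of~$H$. By Theorem~\ref{thm:steinitz}, $G$ is never $2$-typical, and it is $3$-typical if and only if $H$ is planar.
\end{example}

\begin{example}[The dimension in Lemma~\ref{lem:embed} is sharp]
Let $G=\{(x,y):x\ne y\}$ on $n\times n$ states, $n\ge3$. Then $K(G)$ is a sphere of dimension $n-2$, so $G$ is not $d$-typical for $d<n$. For $d\ge n$, let $A_x$ be the $x$-th unit vector and $B_y$ the $y$-th coordinate of~$\Rb^{d+1}$. A spare coordinate provides $o$ and $\lambda$ for Lemma~\ref{lem:positive}, and $\Omega=0$. So $G$ is $d$-typical exactly for $d\ge n$.

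For $n=d=3$ one may take $a_t(x)=1+[t=x]$ and $b_t(y)=(2-[t=y])/7$. The inner products are $1$ off the diagonal and $6/7$ on it. The optimizer draws a pair $X\ne Y$, and $T$ equals $X$, $Y$ or the third state with probabilities $4/7$, $1/7$ and~$2/7$.
\end{example}

\begin{example}[Non-uniqueness without any elementary move]
Let $d=4$ and $n=3$, and list the triple $\{1,2,3\}$ twice, with sign zero. Then $|\Xcal|=14$ and $|\Ycal|=15$. By Lemma~\ref{lem:stress}, the configuration with $r=0$ is regular, and $\Omega$ is a line. Its generator is non-zero at $((1,1^+),F_1''')$ and at $((2,1^+),F_2''')$. No rectangle of the contact graph contains both pairs. So with positive probability $\Ocal_P$ is a segment, although there is no elementary move of any size.
\end{example}

\section{Conclusions}\label{sec:conclusions}

A distribution without synergy is a weighting of the incidences between points and supporting hyperplanes in $\Rb^{|\Tcal|}$. For binary and ternary targets and almost every $P$, this description determines all sources of non-uniqueness and all supports, for source alphabets of any size. The rank-one perturbation found in \cite{RSJ} is then the only mechanism of non-uniqueness, and a connected support is restricted only by a topological condition. From four target states on, the sets of optimizers include all polytopes, and the typical supports cannot be recognized in polynomial time unless $\mathrm{P}=\exists\Rb$.

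The hardness concerns the classification of the optimizers, not the numerical approximation of $UI$ for a given~$P$. Our positive probabilities come from open sets of distributions, whose volumes we have not estimated. We have also not classified the supports that occur on the exceptional null set when $|\Tcal|\le3$.

\end{document}
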